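# The Round Complexity of the Nuclear Norm in Distributed Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed algorithms for robust principal component analysis (RPCA) replace the nuclear norm by a nonconvex factorization, because the norm is believed to resist distributed computation. We determine to what extent this is true. Suppose $E$ clients hold the columns of an $m\times m$ matrix and want its nuclear norm within a factor $\alpha$. With $O(E/(\alpha^2-1))$ rounds, communication nearly linear in $m$ suffices for every matrix. With $R$ rounds, where $R$ is below a constant fraction of this threshold, the optimal communication is $m^{2-\Theta(R(\alpha^2-1)/E)}$ bits. The lower bound allows arbitrary messages and unlimited local computation. It also applies to the optimal value of convex RPCA.

## 1 Introduction

Robust principal component analysis (RPCA) separates a matrix $M\in\mathbb R^{m\times n}$ into a low-rank part and a sparse part. Two formulations are relevant here.

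- Principal component pursuit [1] is the convex program
$$\min_{L,S}\ \|L\|_*+\lambda\|S\|_1\quad\text{s.t.}\quad M=L+S.\tag{1}$$
- The factorized formulation [2] writes $L=UV^T$ and replaces $\|L\|_*$ by $\frac12(\|U\|_F^2+\|V\|_F^2)$.

Chu [3] studies RPCA when $E$ clients hold the columns of $M$ and quadratic communication is unaffordable. The algorithm of [3], DCF-PCA, uses the second formulation, on the premise that clients cannot compute a nuclear norm jointly. That premise is not proved in [3], and earlier results do not decide it.

- Lower bounds for $(1+\epsilon)$-approximation in streams have the form $m^{1-g(\epsilon)}$ [4, 5], with extensions to several passes [6]. They use sparse matrices, so they cannot exceed $\tilde O(m)$ bits.
- Yang [7] proves a nearly quadratic lower bound for linear sketches and one-pass turnstile streams. Clients, however, may interact and may send nonlinear messages.
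- For fixed accuracy, $\tilde O(\sqrt m)$ matrix-vector products suffice [8]. Simulating them transmits $\tilde O(Em^{3/2})$ numbers.

In this paper, we determine the tradeoff between rounds, bits, accuracy and the number of clients. For an approximation factor $\alpha$, put
$$D=\frac{E}{\alpha^2-1}.$$
Fix $E$, $\alpha$ and a number of rounds $R$ that is at most a small constant times $D$. For square matrices with $O(\log m)$-bit entries, we prove that the optimal communication is
$$m^{\,2-\Theta(R/D)}\ \text{bits},\tag{2}$$
with absolute constants in the exponent. After $O(D)$ rounds it becomes nearly linear in $m$.

Two clients can therefore compute the nuclear norm cheaply to accuracy $1+\epsilon$, in $\Theta(1/\epsilon)$ rounds. With $E$ clients, even a factor 2 takes $\Omega(E)$ rounds or nearly quadratic communication.

Section 2 defines the problem and gives the algorithm. Section 3 states the guarantees and the lower bound. The appendices contain the complete proofs.

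## 2 Distributed Nuclear Norm Estimation

### 2.1 Problem Definition

As in [3], client $i\in[E]$ holds the block $M_i$ of
$$M=[M_1\ M_2\ \cdots\ M_E]\in\mathbb R^{m\times n}.$$
The entries are integers of magnitude at most $2^b$, where $b\ge\log_2(mn)$. An *$\alpha$-approximation protocol* outputs, for every input and with probability at least $2/3$, a number in $[\|M\|_*,\alpha\|M\|_*]$. We assume $1<\alpha\le\sqrt E$, since $\sum_i\|M_i\|_*$ is already a $\sqrt E$-approximation (Lemma 1).

**Limited Communication.** In one round, the server writes to the clients and they reply simultaneously. Messages are self-delimiting bit strings, and the cost is their worst-case total length.

**Unlimited Local Work.** A reply may be any function of the client's data and the history. The model thus includes any number of local iterations between synchronizations.

### 2.2 Distributed estimation via local resolvents

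For $t>0$, define
$$A_{i,t}=M_iM_i^T(t^2I+M_iM_i^T)^{-1},\qquad h_i(t)=\log\det(I+M_iM_i^T/t^2),$$
and define $h(t)$ in the same way from $M$. Let
$$A_t=\operatorname{diag}(A_{1,t},\dots,A_{E,t}),\qquad \Omega=(\mathbf 1\mathbf 1^T-I_E)\otimes I_m,\qquad \Gamma_t=A_t^{1/2}\Omega A_t^{1/2}.$$
The server can multiply by $A_t\Omega$ in one round: it applies $\Omega$, and client $i$ applies $A_{i,t}$.

For an integer $d\ge E$ and $u\in[-1,E-1]$, write $\sin^2\theta=(1+u)/E$ and set
$$\Phi(u)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2,\qquad p(x)=x-\int_0^x\frac{u\,(1-\Phi(u))}{1+u}\,du.\tag{3}$$
The function $\Phi$ is a polynomial of degree $d-1$ with $\Phi(-1)=1$. Hence $p$ is a polynomial of degree at most $d$.

> **Algorithm 1: Nuclear norm estimation via local resolvents**
>
> **Input:** blocks $M_1,\dots,M_E$ and an accuracy $\epsilon\in(0,1)$.
>
> 1. Set $d=\lceil10E/\epsilon\rceil$ and fix a grid $t_j=t_0(1+\epsilon/10)^j$.
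> 2. For all $j\ge1$ concurrently, the clients report $h_i(t_j)$. The server multiplies random sign vectors by powers of $A_{t_j}\Omega$ and forms an unbiased estimate $z_j$ of $\operatorname{tr}p(A_{t_j}\Omega)$.
> 3. Return $\frac1\pi\sum_j(t_j-t_{j-1})\big(z_j+\sum_ih_i(t_j)\big)$.

Appendix B.2 specifies the range of the grid and the estimates $z_j$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

We write $\|\cdot\|$ for the operator norm and $O(\nu)$ for the orthogonal group. The lower bound uses two notions.

**Definition 1 (Chain protocol).** Alice holds the matrices of one parity, and Bob those of the other, in a sequence $X_1,X_2,\ldots\in O(\nu)$. A *$(T,C)$-protocol* is a randomized protocol with $T$ alternating messages, each taking at most $2^C$ values given the past. We assume $C\ge36$.

**Definition 2 (Move).** Let $P_+,P_-$ be monic polynomials of degree $d$ that differ by a nonzero constant, each with $d$ distinct roots in $[0,1]$. A *$d$-move* on a multiset replaces the roots of $P_+$ by those of $P_-$.

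By Newton's identities, a $d$-move preserves the sum over the multiset of any polynomial of degree less than $d$.

### 3.2 Convergence Analysis

We first show that Algorithm 1 has bias $O(E/d)$, whatever the conditioning of $M$. All lemmas are proved in Appendix B.1.

**Lemma 1.** We have $\|M\|_*\le\sum_i\|M_i\|_*\le\sqrt E\,\|M\|_*$, and
$$\|M\|_*=\frac1\pi\int_0^\infty h(t)\,dt,\qquad h(t)=\sum_ih_i(t)+\operatorname{tr}\log(I+\Gamma_t).$$

**Lemma 2.** There is a nonincreasing function $\Psi$ with
$$0\le\operatorname{tr}p(\Gamma_t)-\operatorname{tr}\log(I+\Gamma_t)\le\Psi(t),\qquad\frac1\pi\int_0^\infty\Psi(t)\,dt\le\frac{2E}{d}\|M\|_*.$$

**Lemma 3.** Let $W_1,\dots,W_k$ be square matrices with $\|W_i\|\le1$ and $\|W_i\|_F\le f$. Let $S_1,\dots,S_k$ have $s$ columns and independent uniform entries $\pm s^{-1/2}$. Then $\operatorname{tr}(W_1S_1S_1^T\cdots W_kS_kS_k^T)$ has mean $\operatorname{tr}(W_1\cdots W_k)$ and variance at most $(1+2f^2/s)^k-1$.

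**Theorem 1.** There is an absolute constant $C_0$ for which $\alpha$-approximation protocols exist with

(a) at most $C_0D$ rounds and $m\cdot\operatorname{poly}(E,D,b)$ bits;

(b) any prescribed number $R\ge1$ of rounds and $O_{E,\alpha}(m^{2-2/k}b^2)$ bits, where $k=\max\{2,\lceil C_0D/R\rceil\}$.

*Proof Sketch.* By Lemmas 1 and 2, it suffices to estimate traces of polynomials of degree $O(D)$. We split each power into at most $k$ factors of degree at most $R$, sketch the factors concurrently, and apply Lemma 3. The details are in Appendix B.2.

**Remark.** The determinant identity in Lemma 1 is a matrix form of the scattering formula for Casimir energies [9]. The estimator in Lemma 3 follows Hutchinson [10] and the cycle estimators of [5, 11].

### 3.3 Lower Bound Analysis

The first lemma says that two parties cannot find the image of any vector under a sufficiently long chain.

**Lemma 4.** Let $\ell=2T+2$, and run a $(T,C)$-protocol on independent Haar matrices $X_1,\dots,X_\ell\in O(\nu)$. If the transcript determines unit vectors $u,w$, then with probability at least $1-e^{-\sqrt C}$,
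$$|w^TX_\ell\cdots X_1u|\le7\ell^2(C/\nu^2)^{1/4}.$$

The second turns this into indistinguishability. For a chain of length $d$, put $Z=X_d\cdots X_1$. Let $\mathbb Q_\pm$ be product Haar measure conditioned on $Ze_1=\pm e_1$. Under $\mathbb Q_\pm$ we have $Z=(\pm1)\oplus H$, with $H$ Haar in $O(\nu-1)$.

**Lemma 5.** Let $\ell=2T+6$, $d=2k\ell$, $\nu\ge3$ and $C\ge\nu\log_2(3\nu)$. Suppose $\beta=10\ell^2(C/\nu^2)^{1/4}\le1/2$. Consider a $(T,C)$-protocol whose acceptance probability is $G$-Lipschitz in each $X_a$ for the Frobenius norm. Then, for every $\Lambda>0$,
$$|\mathbb Q_+(\text{accept})-\mathbb Q_-(\text{accept})|\le6G\sqrt{\nu/\Lambda}+2\Lambda\big(\beta^k+2e^{-\sqrt C/2}\big).$$

The hidden sign can encode any move.

**Lemma 6.** For every $d$-move with $d\ge4$ even, there are a symmetric $d\nu\times d\nu$ matrix $J(X)$ and $4d\nu\times d\nu$ matrices $V_+,V_-$ with the following properties.

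1. $V_+$ depends only on the odd $X_a$ and $V_-$ only on the even ones. Both are 2-Lipschitz in each $X_a$.
2. $V_\pm^TV_\pm=I$ and $V_+^TV_-=I-2J(X)$. In particular, $0\preceq J(X)\preceq I$.
3. If $Z=(\pm1)\oplus H$, then $J(X)$ is orthogonally similar to $\operatorname{diag}(\text{roots of }P_\pm)\oplus J^\circ(H)$, where $J^\circ(H)$ does not depend on the sign.

Finally, moves can change a sum of square roots by a large factor.

**Lemma 7.** Let $d\ge4$ be even, $0<\tau\le1/100$, $\sigma=\tau/d$ and $N_0=\lceil100d^2/\tau^2\rceil$. There are a multiset of $N_0$ points and a sequence of at most $N_0$ $d$-moves such that
$$\sum\sqrt x\ge0.9\,\sigma N_0\ \text{ initially},\qquad\sum\sqrt x\le5\tau\sigma N_0\ \text{ finally},\qquad\sum x\le5\tau\sigma N_0\ \text{ throughout}.$$

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Suppose
$$0<\delta\le\tfrac12,\qquad2\le E\le m^{c\delta},\qquad1\le R\le c\,\delta\min\{D,\ m^{c\delta}\}.$$
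Then every $R$-round $\alpha$-approximation protocol needs more than $m^{2-\delta}$ bits. This holds for evenly distributed $m\times m$ integer matrices with entries of magnitude at most $7m^2$. It remains true if shared randomness and the server's messages are free.

*Proof Sketch.* We build $M$ from $E-1$ hidden positive semidefinite matrices, one for each nonconstant row of a Hadamard matrix. Each row divides the clients into two groups. By Lemmas 5 and 6, these groups cannot notice a move in the spectrum of the corresponding matrix. Applying Lemma 7 to all $E-1$ spectra changes $\|M\|_*$ by more than a factor $\alpha$. The details are in Appendix B.3.

**Remark.** Several ingredients have antecedents. Interleaved group products were studied in [12]. Lemma 4 adapts density restoration [13] to Haar matrices, and the conditioning in Lemma 5 comes from direct-sum arguments [14]. The inverse spectral step in Lemma 6 is classical [15], and periodic Jacobi matrices were used for the hardness of trace estimation in [16]. Moment matching in many coordinates is standard in functional estimation [17]. Yang [7] uses moment-preserving paths and Fisher information against linear sketches.

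### 3.4 Complexity Analysis

**Communication cost.** Theorem 1(b), together with Theorem 2 at $\delta=R/(cD)$, gives (2) whenever $R\le cD/2$. For fixed $E$ and $\alpha$, a budget of $m^{2-\delta}$ bits with $0<\delta\le1/2$ therefore requires and permits $\Theta(\lceil\delta D\rceil)$ rounds as $m\to\infty$. Theorem 2 also lets $E$ and $R$ grow polynomially with $m$.

**Convex RPCA.** The lower bound transfers to (1) at the usual weight $\lambda$.

**Corollary 1.** Assume the hypotheses of Theorem 2, and let $g\ge6\ln m$ be an integer. Consider (1) on $gm\times gm$ matrices of rank at most $m$, with $\lambda\ge1/\sqrt{gm}$. Approximating its optimal value within a factor $\alpha$ in $R$ rounds needs more than $m^{2-\delta}$ bits.

This bound is nearly quadratic in the rank. It concerns the value of the convex program and does not exclude cheap recovery at small rank. In contrast, once $U$ is shared, the factorized objective can be evaluated in one round with one number per client.

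## 4 Conclusions

We have shown that $\Theta(E/(\alpha^2-1))$ rounds separate nearly quadratic from nearly linear communication for the nuclear norm. The premise of [3] thus fails for a few clients and moderate accuracy, and holds when the number of rounds is small relative to the number of clients. We do not determine the constant in the exponent of (2), or the optimal number of bits when rounds are unlimited.

## A Omitted Preliminaries

We use the following standard facts. Integrals over a sphere are taken against the uniform probability measure.

**Concentration.** If $\omega$ is uniform on $S^{\nu-1}$ and $0\preceq J\preceq I$, then
$$\mathbb Ee^{s\omega_1}\le e^{s^2/(2\nu)},\qquad\mathbb Ee^{\nu\,\omega^TJ\omega/4}\le e^{\operatorname{tr}J/2}.\tag{4}$$
The second bound follows by Jensen's inequality from the same bound for a standard Gaussian vector in place of $\sqrt\nu\,\omega$.

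**Nets.** The sphere $S^{\nu-1}$ has a $\gamma$-net of size at most $(1+2/\gamma)^\nu$. The norm $\|B\|$ is at most twice the maximum of $|y^TBx|$ over $\frac14$-nets. For symmetric $B$ one may take $y=x$.

**Fisher information.** For a smooth positive density $\varphi$ on $S^{\nu-1}$ with $\nu\ge2$, the Hellinger bound on total variation and the Poincaré inequality give
$$\int(1-\varphi)_+\le\Big(1-\big(\textstyle\int\sqrt\varphi\big)^2\Big)^{1/2}\le\frac12\Big(\int\frac{|\nabla\varphi|^2}{\varphi}\Big)^{1/2}.\tag{5}$$

**Rectangles.** Independent inputs of a deterministic two-party protocol remain independent given the transcript.

## B Proofs

### B.1 Deferred Proofs of Lemmas

**Lemma 1.**

*Proof.* The first inequality is the triangle inequality. For the second, let $Y_i$ be the polar factor of $M_i$ and $Y=[Y_1\cdots Y_E]$. Then $\|Y\|\le\sqrt E$ and $\langle Y,M\rangle=\sum_i\|M_i\|_*$.

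The integral formula follows from $\int_0^\infty\log(1+x^2/t^2)\,dt=\pi x$ for $x\ge0$. Let $B=t^{-1}[(M_1M_1^T)^{1/2}\cdots(M_EM_E^T)^{1/2}]$, so that $h(t)=\log\det(I+B^TB)$. Multiplying $I+B^TB$ on both sides by the inverse square root of its block diagonal gives $I+\Gamma_t$. Taking determinants finishes the proof. ∎

**Lemma 2.**

*Proof.* By (3),
$$p(x)-\log(1+x)=\int_0^x\frac{u\,\Phi(u)}{1+u}\,du\ge0,\qquad0\le\Phi(u)\le\min\Big\{1,\frac{E}{d^2(1+u)}\Big\}.$$
Let $n_t(u)$ count the eigenvalues of $A_t$ above $u$. It is nonincreasing in $t$. With $\Sigma=\sum_i\|M_i\|_*$, we have $\int_0^\infty n_t(u)\,dt=\Sigma\sqrt{(1-u)/u}$ for $0<u<1$.

Since $-A_t\preceq\Gamma_t\preceq(E-1)A_t$, the min-max principle lets us take
$$\Psi(t)=\int_0^1\frac{u\,\Phi(-u)}{1-u}\,n_t(u)\,du+\int_0^{E-1}\frac{u\,\Phi(u)}{1+u}\,n_t\Big(\frac u{E-1}\Big)\,du.$$
Integrating in $t$ gives
$$\frac1\Sigma\int_0^\infty\Psi\le\int_0^\infty\min\Big\{1,\frac E{d^2y}\Big\}\frac{dy}{\sqrt y}+\frac{E^{3/2}}{d^2}\int_0^\infty\frac{\sqrt u\,du}{(1+u)^2}=\frac{4\sqrt E}d+\frac{\pi E^{3/2}}{2d^2}.$$
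Now use $\Sigma\le\sqrt E\|M\|_*$ and $d\ge E$. ∎

**Lemma 3.**

*Proof.* Write $S_iS_i^T=I+\Xi_i$. Then $\mathbb E\Xi_i=0$, and $\mathbb E\langle Y,\Xi_i\rangle^2\le2\|Y\|_F^2/s$ for every $Y$. Expand the trace according to which $\Xi_i$ occur. Distinct terms are uncorrelated.

A term containing $j\ge1$ of the $\Xi_i$ is a multilinear form in them. Its coefficient tensor is a rearrangement of $Y_1\otimes\cdots\otimes Y_j$, where each $Y$ is a nonempty product of the $W_i$. Its second moment is therefore at most $(2f^2/s)^j$. Summing over the nonempty subsets gives the bound. ∎

**Lemma 4.**

*Proof.* Fix the random coins, and set
$$\kappa=4\ell\sqrt C,\qquad\eta^2=10\ell\kappa/\nu,\qquad H_0=\lceil\sqrt C/4\rceil,\qquad s=\ell H_0\le\kappa/9.$$
Then $\ell\eta\le7\ell^2(C/\nu^2)^{1/4}$. We may assume that the right side is below 1, which implies $s\le\nu/2$.

*Step 1: histories.* We add announcements that the original protocol ignores. An announcement is either a discrete function of one party's input or a *query* $X_ax$, where $a$ and $x$ are determined by the history.

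For a history $\mathsf h$, let $\mathcal D_a$ be the span of the vectors on which $X_a$ has been queried, and let $K_a=X_aP_{\mathcal D_a}$ be the known part of $X_a$. Let $\mu_{\mathsf h}$ be product Haar measure conditioned on the query answers. Let $\mathcal S_{\mathsf h}$ be the set of inputs consistent with the discrete announcements. It is a product of a set for Alice and a set for Bob.

By induction, the conditional law of the input is $\mu_{\mathsf h}(\cdot\mid\mathcal S_{\mathsf h})$. In particular, the parties remain independent.

Suppose a party announces a value $i$ and then answers some queries, leading to $\mathsf h'$. By Bayes' rule, this outcome has density $\mu_{\mathsf h'}(\mathcal S_{\mathsf h'})/\mu_{\mathsf h}(\mathcal S_{\mathsf h})$ against the $\mu_{\mathsf h}$-law of the answers. Thus, if the announcement $i$ implies an event $\mathcal E$ that these queries decide,
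$$\mathbb E\Big[\frac{\mathbf 1\{i\text{ is announced}\}}{\mu_{\mathsf h'}(\mathcal S_{\mathsf h'})}\,\Big|\,\mathsf h\Big]\le\frac{\mu_{\mathsf h}(\mathcal E)}{\mu_{\mathsf h}(\mathcal S_{\mathsf h})}.\tag{6}$$
The whole space is always an admissible choice of $\mathcal E$.

*Step 2: tests.* A *test* for the owner of layers $a,a+2,\dots,a'$ is an event
$$\big|y^T(X_{a'}B_{a'-1}\cdots B_{a+1}X_a-K_{a'}B_{a'-1}\cdots B_{a+1}K_a)x\big|>\eta,$$
where the fixed vectors $x,y$ and matrices $B_j$ have norm at most 1. One adaptive query per layer decides a test.

Replace $X_a,X_{a+2},\dots$ by their known parts one at a time, starting from layer $a'$. This writes the expression as a sum of at most $\ell/2$ martingale differences under $\mu_{\mathsf h}$. Given the lower layers, each is a multiple, of size at most 1, of a coordinate of a uniform unit vector in dimension at least $\nu/2$. By (4), every test satisfies
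$$\mu_{\mathsf h}(\mathcal E)\le2e^{-\eta^2\nu/(2\ell)}\le e^{-4\kappa}.\tag{7}$$
Call a party *regular* if each of its tests has conditional probability at most $e^{-\kappa}$ given the history. Both parties are regular at the start.

*Step 3: restoring regularity.* In its turn, a party sends its original message. For each of its layers $a\ge2$, it then reveals $X_a$ on the range of $K_{a-1}$. Finally it repeats the following phase.

From the history, build a list of at most $\lfloor e^{2\kappa}\rfloor$ tests. Each must have conditional probability above $e^{-\kappa}$ given that the earlier ones fail to occur, and the list is extended for as long as possible. Tests with rational data suffice by Fatou's lemma, so the choices can be made measurably.

If a listed test occurs, the party announces the first one and answers the queries that decide it. This is a *hit*, and a new phase begins. Otherwise the party announces "none" and its turn ends.

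After "none", the party is regular unless the list had full length. The latter outcome has probability at most $(1-e^{-\kappa})^{\lfloor e^{2\kappa}\rfloor}\le e^{-\kappa}$ per phase.

We abort when the total number $H$ of hits reaches $H_0$. The space $\mathcal D_a$ lies in the span of $X_{a-1}\mathcal D_{a-1}$ and one vector per hit. Hence $\dim\mathcal D_a\le s$ throughout, as (7) requires.

*Step 4: hits are rare.* Consider $W=e^{\kappa H}/\mu_{\mathsf h}(\mathcal S_{\mathsf h})$. By (6), an original message multiplies its expectation by at most $2^C$, and queries do not increase it.

In a phase, the outcome "none" contributes at most $W$. By (6) and (7), all hits together contribute at most $e^{2\kappa}e^{\kappa}e^{-4\kappa}W=e^{-\kappa}W$. The phases of one turn therefore cost a factor at most $\sum_{j\ge0}e^{-j\kappa}\le2$. Markov's inequality bounds the probability of aborting by $2^{(C+1)T}e^{-\kappa H_0}\le e^{-C}$.

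*Step 5: shortening the chain.* Let $K_a^t$ denote $K_a$ after turn $t$. Let $\mathcal I_T$ be the interval of $2T+1$ layers whose two ends belong to the last speaker. Obtain $\mathcal I_{t-1}$ by deleting both ends of $\mathcal I_t$.

Let $N_t$ be the ordered product over $\mathcal I_t$ that uses $K_a^t$ in the layers of the $t$-th speaker and $X_a$ in the other layers. Put $N_0=0$.

Condition on the final history and on the input of the party that did not speak last. If the last speaker is regular, one test gives
$$|w^TX_\ell\cdots X_1u|\le\|N_T\|+\eta,$$
except with probability $e^{-\kappa}$.

Next, condition on the history after turn $t-1$ and on the input of the $t$-th speaker. This fixes the matrices $K_a^t$ and does not alter the other party's law. Both ends of $N_t$ have rank at most $s$. If the other party is regular, we apply its tests on two $\frac14$-nets. Except with probability $81^se^{-\kappa}\le e^{-\kappa/2}$, replacing its factors $X_a$ by $K_a^{t-1}$ then changes $N_t$ by at most $2\eta$ in norm.

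Deleting the two end factors cannot decrease the norm. By Step 3, $K_a^tK_{a-1}^{t-1}=X_aK_{a-1}^{t-1}$ in the speaker's layers, so the remaining product is $N_{t-1}$. Thus $\|N_t\|\le\|N_{t-1}\|+2\eta$.

We conclude that $|w^TX_\ell\cdots X_1u|\le\ell\eta$, except with probability
$$e^{-C}+(H_0+T)e^{-\kappa}+(T+1)e^{-\kappa/2}\le e^{-\sqrt C}.\qquad∎$$

**Lemma 5.**

*Proof.* Let $\varphi(v)\propto e^{\Lambda\langle e_1,v\rangle}$ be a density on $S^{\nu-1}$. In Steps 1 and 2 we fix the coins and take expectations under unconditioned Haar measure. Let $\Pi$ be the transcript.

*Step 1: Fisher information contracts.* Divide the chain into $2k$ segments of length $\ell$, with products $Z_1,\dots,Z_{2k}$. Write $\mathsf A_j$ and $\mathsf B_j$ for the matrices of Alice and Bob in segment $j$. Draw $v_0\sim\varphi$ independently, and put $v_j=Z_jv_{j-1}$.

Let $\varphi_j$ be the density of $v_j$ given
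$$\mathcal F_j=\sigma(\Pi,\mathsf A_{\le j},\mathsf B_{>j}).$$
By the rectangle property, $\varphi_j$ is also the density of $v_j$ given $\mathcal G_j=\sigma(\Pi,\mathsf A,\mathsf B_{>j})$, where $\mathsf A$ is Alice's whole input. The $\sigma$-field $\mathcal G_j$ contains $\mathcal F_{j+1}$ and determines $Z_{j+1}$. Hence
$$\varphi_{j+1}(v)=\mathbb E[\varphi_j(Z_{j+1}^Tv)\mid\mathcal F_{j+1}].$$

Put $\xi_j=\nabla\log\varphi_j(v_j)$ and $I_j=\mathbb E|\xi_j|^2$. Each $\varphi_j$ is a mixture of rotations of $\varphi$, so $|\xi_j|\le\Lambda$. Differentiate the last display, pair it with $\nabla\log\varphi_{j+1}$, and integrate. This gives
$$I_{j+1}=\mathbb E\langle\xi_{j+1},Z_{j+1}\xi_j\rangle.\tag{8}$$

Now condition on $v_0$, on all matrices outside segment $j+1$, and on the successive images of $v_j$ inside that segment. On the orthogonal complements of these images, the matrices of the segment are independent Haar isometries in dimension $\nu-1$.

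The vectors $\xi_j$ and $\xi_{j+1}$ lie in the first and last complements. After the protocol, Bob knows $\xi_j$ and Alice knows $\xi_{j+1}$. Two further messages announce their directions to accuracy $1/\nu$. Lemma 4, with $T+2$ messages, then gives
$$|\langle\xi_{j+1},Z_{j+1}\xi_j\rangle|\le\beta|\xi_{j+1}||\xi_j|,$$
except with probability $e^{-\sqrt C}$.

By (8), $I_{j+1}\le\beta\sqrt{I_jI_{j+1}}+\Lambda^2e^{-\sqrt C}$, and so $I_{j+1}\le\beta^2I_j+2\Lambda^2e^{-\sqrt C}$. Iterating and using (5), we obtain
$$\mathbb E\int(1-\varphi_k)_+\le\frac\zeta2,\qquad\zeta=\Lambda\big(\beta^k+2e^{-\sqrt C/2}\big).\tag{9}$$

*Step 2: the two halves meet.* Draw an independent $v_0'\sim\varphi$, and let $\varphi'$ be the density of $Z_{k+1}^T\cdots Z_{2k}^Tv_0'$ given $\mathcal F_k$. Running Step 1 backwards, with the parties exchanged, ends at the same $\sigma$-field $\mathcal F_k$. Thus $\varphi'$ also satisfies (9).

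Let $\mathbb P_\pm$ be the law obtained by drawing independent $v,v'\sim\varphi$ and conditioning on $Zv=\pm v'$. Its density against Haar measure is $\mathcal L_\pm=\int\varphi(v)\varphi(\pm Zv)\,dv$. Given $\mathcal F_k$, the remaining inputs $\mathsf B_{\le k}$ and $\mathsf A_{>k}$ are independent. Therefore
$$\mathbb E[\mathcal L_\pm\mid\mathcal F_k]=\int\varphi_k(z)\varphi'(\pm z)\,dz\ge1-\int(1-\varphi_k)_+-\int(1-\varphi')_+.$$
On $\mathcal F_k$, the total variation distance between $\mathbb P_\pm$ and Haar measure equals $\mathbb E(1-\mathbb E[\mathcal L_\pm\mid\mathcal F_k])_+\le\zeta$. After averaging over the coins, the acceptance probabilities under $\mathbb P_+$ and $\mathbb P_-$ differ by at most $2\zeta$.

*Step 3: removing the smoothing.* Let $O,O'$ be the plane rotations taking $e_1$ to $v,v'$. Replacing $X_1$ by $X_1O^T$ and $X_d$ by $O'X_d$ transforms $\mathbb Q_\pm$ into $\mathbb P_\pm$.

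The variable $x=1-\langle e_1,v\rangle$ has density proportional to $e^{-\Lambda x}(x(2-x))^{(\nu-3)/2}$ on $[0,2]$. It is thus dominated by a gamma variable of mean $(\nu-1)/(2\Lambda)$. Since $\|O-I\|_F^2=4x$, we have $\mathbb E\|O-I\|_F\le\sqrt{2\nu/\Lambda}$. The two replacements for each of the two signs cost at most $4G\sqrt{2\nu/\Lambda}\le6G\sqrt{\nu/\Lambda}$ in total. ∎

**Lemma 6.**

*Proof. Step 1: a cyclic matrix.* Let $Q=P_+'/d=P_-'/d$. Its roots $\mu_1,\dots,\mu_{d-1}$ strictly interlace those of both polynomials. Hence
$$\frac{P_\pm(x)}{Q(x)}=x-c_0-\sum_j\frac{\gamma_{\pm,j}^2}{x-\mu_j},\qquad\gamma_{\pm,j}=\Big(-\frac{P_\pm(\mu_j)}{Q'(\mu_j)}\Big)^{1/2}>0.$$
So $P_\pm$ is the characteristic polynomial of $\begin{pmatrix}c_0&\gamma_\pm^T\\\gamma_\pm&\Theta\end{pmatrix}$, where $\Theta=\operatorname{diag}(\mu_j)$.

Write $\gamma_\pm=y\pm z$. Since $P_+-P_-$ is a nonzero constant, $y_jz_j$ is a fixed nonzero multiple of $1/Q'(\mu_j)$. Lagrange interpolation gives $z^T\Theta^iy=0$ for $0\le i\le d-3$.

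Apply Gram–Schmidt to the basis $y,\Theta y,\dots,\Theta^{d-2}y$. Then $\Theta$ becomes tridiagonal, $y$ is parallel to the first basis vector, and $z$ is parallel to the last.

We obtain matrices $J_\pm$ indexed by $\mathbb Z_d$, with characteristic polynomials $P_\pm$. The matrix $J_+$ has diagonal entries $c_a$, a weight $w_a\ne0$ on each edge $\{a-1,a\}$, and zeros elsewhere. The matrix $J_-$ differs only in the sign of $w_d$.

*Step 2: splitting over edges.* Replace each weight by $-|w_a|$. The resulting matrix is conjugate to $J_+$ or $J_-$ by a diagonal sign matrix, so it is positive semidefinite. By Perron–Frobenius it has a positive lowest eigenvector $\phi$. Consequently,
$$B_a=\begin{pmatrix}|w_a|\phi_a/\phi_{a-1}&w_a\\w_a&c_a-|w_{a+1}|\phi_{a+1}/\phi_a\end{pmatrix}\succeq0.$$
Placed on the coordinates $(a-1,a)$, these matrices sum to $J_+$. The same argument gives $I-J_+=\sum_aB_a'$ with $B_a'\succeq0$.

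The off-diagonal entries cancel in $B_a+B_a'=\Delta_a^2$, so $\Delta_a$ is a positive diagonal matrix. The symmetric matrix $Y_a=\Delta_a^{-1}(B_a'-B_a)\Delta_a^{-1}$ has norm at most 1, and
$$\sum_a\Delta_a^2=I,\qquad\sum_a\Delta_aY_a\Delta_a=I-2J_+.$$

*Step 3: inserting the chain.* Let $J(X)$ be the symmetric block matrix with diagonal blocks $c_aI_\nu$ and with $w_aX_a$ in position $(a,a-1)$. Put
$$\widetilde\Delta_a=\Delta_a\otimes I_\nu,\qquad\widetilde Y_a=(I\oplus X_a)(Y_a\otimes I_\nu)(I\oplus X_a)^T.$$
Reserve $4\nu$ rows for edge $a$, supported on the column blocks $a-1$ and $a$. In these rows, the owner of $X_a$ and the other party respectively write
$$\begin{pmatrix}\widetilde Y_a\\(I-\widetilde Y_a^2)^{1/2}\end{pmatrix}\widetilde\Delta_a\qquad\text{and}\qquad\begin{pmatrix}I\\0\end{pmatrix}\widetilde\Delta_a.$$
This defines $V_+$ and $V_-$.

The matrix $X_a$ or its transpose occurs in four blocks, with coefficients of size at most 1. This proves property 1. Summing the Gram matrices over the edges proves property 2.

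Finally, conjugation by $\operatorname{diag}(I,X_1,X_2X_1,\dots,X_{d-1}\cdots X_1)$ turns $J(X)$ into $J(I,\dots,I,Z)$. For $Z=(\pm1)\oplus H$, this splits as $J_\pm\oplus J(I,\dots,I,H)$, which proves property 3. ∎

**Lemma 7.**

*Proof.* Write $x=\sin^2\theta$ with $0\le\theta\le\pi/2$. The function $q(x)=\sin\theta\,\sin((2d-3)\theta)$ is a polynomial of degree $d-1$, and $|q(x)|\le\min\{1,2dx\}$. Define disjoint intervals
$$I_1=[0,\sigma^2],\qquad I_j=\big\{x:(2d-3)\theta-(j-2)\pi\in[\pi/6,\pi/2]\big\}\quad(2\le j\le d).$$
For $j\ge2$, let $r_j=\max_{I_j}\sqrt x\ge1/(2d)$. From the left end of $I_j$ to the right end, $q$ changes by at least $r_j/2$ in size, with sign $(-1)^j$.

Orient $I_j$ to the right for even $j$ and to the left for odd $j$. Keep one active point $x_j$ in each interval, starting at its entrance. Let $P=\prod_j(x-x_j)$, and follow the roots of $P-s$ as $s$ increases from 0. Root $j$ has velocity $1/\prod_{i\ne j}(x_j-x_i)$. It therefore moves in the chosen direction with speed at least 1.

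Stop when a root first reaches its exit. This is a $d$-move. Retire the points that reached their exits, and activate fresh points at the corresponding entrances. Repeat until at least $N_0-2d$ points have retired.

This uses at most $N_0$ points and at most $N_0$ moves. The initial multiset consists of all these points at their entrances, padded with zeros to size $N_0$.

Let $W$ be the sum of $r_j$ over all points used in the intervals $I_j$ with $j\ge2$. Every complete passage through such an interval changes $\sum q$ in the same direction, by at least $r_j/2$. A passage through $I_1$ changes it by at most $2\tau\sigma$. The last $d$ active points change it by at most $2d$ together. Since $\sum q$ is conserved,
$$W\le4\tau\sigma N_0+5d\le4.05\,\tau\sigma N_0.$$

At most $2dW\le9\tau^2N_0$ points lie outside $I_1$, so at least $0.9N_0$ points start at $\sigma^2$. At the end, all but one of the points in $I_1$ are zero, so $\sum\sqrt x\le W+\sigma$. At every stage, $\sum x\le W+\sigma^2N_0$. Both bounds are at most $5\tau\sigma N_0$. ∎

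### B.2 Proof for Theorem 1

*Proof.* We first show that Algorithm 1 has expected absolute error at most $\epsilon\|M\|_*$. It returns 0 for $M=0$, so assume $M\ne0$. Integrality then gives $\|M\|_*\ge1$. Put $b'=b+\log(E/\epsilon)$.

*Bias.* The function $h$ decreases and satisfies
$$h(t)\le\min\{m\log(1+\|M\|^2/t^2),\ \|M\|_F^2/t^2\}.$$
A grid from $2^{-O(b')}$ to $2^{O(b')}$, with $O(b'/\epsilon)$ points, therefore approximates the integral in Lemma 1 with relative error at most $\epsilon/5$.

For a nonincreasing function, our Riemann sum is at most the integral. Since $\operatorname{tr}p(A_t\Omega)=\operatorname{tr}p(\Gamma_t)$, Lemma 2 bounds the remaining bias by $\epsilon\|M\|_*/5$.

*Sampling error.* Let $f=\|A_t\|_F$, so that $\max\{f,f^2\}\le\operatorname{tr}A_t\le Em$. Put $\epsilon'=\epsilon/(5\sqrt E)$. It suffices to achieve standard deviation $\epsilon'\max\{f,f^2\}$ at each grid point. Indeed, $\operatorname{tr}A_t$ decreases and has integral $\frac\pi2\sum_i\|M_i\|_*$, so the total expected sampling error is then at most $\epsilon\|M\|_*/10$.

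For (a), use $z=\operatorname{tr}(S^Tp(A_t\Omega)S)$, which takes $d$ rounds. Markov's polynomial inequality gives $|\Phi'|\le d^2/E$ on $[-1,E-1]$. Thus $\tilde p(x)=p(x)/x$ is bounded there by $1+d^2$. Moreover,
$$p(A_t\Omega)=A_t^{1/2}\tilde p(\Gamma_t)A_t^{1/2}\Omega.$$
Hölder's inequality for Schatten norms gives $\|p(A_t\Omega)\|_F\le E(1+d^2)f$. By the case $k=1$ of Lemma 3, after rescaling, $s=\operatorname{poly}(E/\epsilon)$ columns suffice.

For (b), take $k\ge\max\{2,d/R\}$. Write each power $(A_t\Omega/E)^j$ with $1\le j\le d$ as a product of at most $k$ powers $W_i$ with exponents between 1 and $R$. All products $W_iS_i$ are obtained concurrently in $R$ rounds.

Choose $s=\lceil K(Em)^{1-2/k}\rceil$ with $K\ge2$. Then $2f^2/s\le(2/K)\min\{f^2,f^{4/k}\}$. By Lemma 3, each trace estimate has variance at most $2^{k+1}K^{-1}\max\{f^2,f^4\}$. We may assume $k=O(d)$. Combining the estimates with the coefficients of $p$ then gives the required accuracy for some $K=K(E,\epsilon)$.

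*Precision.* All intermediate quantities, and all factors by which rounding errors are amplified, are at most $2^{O(db')}$. Words of $O(db')$ bits therefore make the rounding error at most $\epsilon/10$. This gives the stated bit counts.

*Choice of accuracy.* If $\alpha\le2$, take $\epsilon=(\alpha-1)/9$. With probability $2/3$ the relative error is at most $3\epsilon$, and dividing by $1-3\epsilon$ gives an $\alpha$-approximation. Here $d=O(D)$.

If $\alpha>2$, divide the clients into $g=\lfloor\alpha^2/4\rfloor$ groups of size $O(D)$, and run the algorithm in all groups with $\epsilon=1/9$. Expected errors add, so we obtain a 2-approximation of the sum of the groups' nuclear norms. By Lemma 1, that sum lies in $[\|M\|_*,\sqrt g\|M\|_*]$. Again $d=O(D)$. ∎

### B.3 Proof for Theorem 2

*Proof.* Suppose that the clients send at most $C=m^{2-\delta}$ bits. By giving zero blocks to fewer than half of the clients, we may assume that $E$ is a power of two.

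*Parameters.* Set
$$T=2R,\qquad\ell=2T+6,\qquad k=\lceil120/\delta\rceil,\qquad d=2k\ell\le2420R/\delta.$$
For small $c$, the hypotheses give $2000\alpha(\alpha-1)d\le E-1$. Increasing $\alpha$ only weakens the guarantee, so we may assume equality. Then $\alpha\le E$.

Apply Lemma 7 with $\tau=1/(100\alpha)$, so that
$$(E-1)\sigma=20(\alpha-1).\tag{10}$$
Put $N=\lfloor m/(3E)\rfloor$ and $\nu=\lfloor\tau\sigma N/(dN_0)\rfloor$.

The hypotheses imply $m^{c\delta}\ge1/c$ and $d,E\le m^{c\delta}$. For sufficiently small $c$, it follows that $m$ is large and $\nu=\Omega(m/(d^4E^5))$. The quantity $\beta$ of Lemma 5 then satisfies
$$\beta=O(d^4E^{5/2}m^{-\delta/4})\le m^{-\delta/8}\le\tfrac12.$$
Also $C\ge m^{3/2}\ge\nu\log_2(3\nu)$. With $G=m^4$ and $\Lambda=m^{13}$, the bound in Lemma 5 is at most $10m^{-2}$.

*Hidden matrices.* Form an $N\times N$ direct sum of three parts:

- $\lfloor0.9N/N_0\rfloor$ diagonal copies of the multiset in Lemma 7, each at some stage of its sequence;
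- one block $J^\circ(H)$ for each move of that sequence, with independent Haar matrices $H\in O(\nu-1)$;
- a zero block.

The second part has dimension at most $N_0d\nu\le\tau\sigma N$. Conjugate the direct sum by an independent Haar matrix. Let $J_1,\dots,J_{E-1}$ be independent matrices of this form. A *state* specifies the stage of every copy in every $J_l$.

By Lemma 7,
$$\operatorname{tr}J_l^{1/2}\ge\sigma N/2\ \text{ initially},\qquad\operatorname{tr}J_l^{1/2}\le6\tau\sigma N\ \text{ finally},\qquad\operatorname{tr}J_l\le6\tau\sigma N\ \text{ always}.\tag{11}$$
Together with (10), this gives $\sum_l\operatorname{tr}J_l\le2N$. By (4) and a $\frac14$-net, every state satisfies
$$\Pr\Big[\Big\|\sum_{l\ge1}J_l\Big\|>35\Big]\le9^Ne^{N-35N/8}\le e^{-N}.\tag{12}$$

*The input.* Put $J_0=36I-\sum_{l\ge1}J_l$. If $J_0$ is not positive semidefinite, count the run as a rejection. Otherwise let $(\chi_{li})$ be an $E\times E$ Hadamard matrix with $\chi_{0i}=1$. Give client $i$ the block
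$$M_i=\begin{pmatrix}J_0^{1/2}\\\chi_{1i}J_1^{1/2}\\\vdots\\\chi_{E-1,i}J_{E-1}^{1/2}\end{pmatrix}.$$
Since $MM^T=E\operatorname{diag}(J_0,\dots,J_{E-1})$,
$$\|M\|_*=\sqrt E\sum_{l\ge0}\operatorname{tr}J_l^{1/2}.\tag{13}$$

Pad $M$ with zeros to size $m\times m$ and multiply it on the left by a Haar matrix. Round each entry independently and without bias to an adjacent point of $m^{-2}\mathbb Z$. Run the protocol on $m^2$ times the result, and rescale its output.

Rounding changes the matrix by at most $m^{-1/2}$ in nuclear norm. Because of the left rotation, the law of the protocol's input depends on $M$ only through $M^TM$.

*The end states are distinguishable.* We use $6-x/6\le\sqrt{36-x}\le6$ on $[0,36]$. By (10), (11) and (13), the ratio $\|M\|_*/(\sqrt EN)$ is at least $6+(10-20\tau)(\alpha-1)$ initially. It is at most $6+120\tau(\alpha-1)$ finally.

The first quantity exceeds $\alpha$ times the second by at least $2(\alpha-1)$. Since $N(\alpha-1)\ge\alpha$, this gap survives rounding. A fixed threshold on the output therefore accepts with probability at least $2/3-e^{-N}$ initially, and at most $1/3$ finally.

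*Adjacent states are indistinguishable.* Consider one move in one copy inside $J_l$. Make all other $J_{l'}$ public. By (12), we may assume that their sum is at most $35I$, at a cost of $e^{-N}$.

Alice and Bob take $V_+$ and $V_-$ from Lemma 6 for this move. They extend them by public direct summands $\binom{(I-B)^{1/2}}{\pm B^{1/2}}$. Here $B$ contains the untouched points, the zero block, and the blocks $J^\circ$ of the other moves. They then multiply both matrices on the right by a common public Haar matrix.

The resulting matrices satisfy $V_\pm^TV_\pm=I$ and $V_+^TV_-=I-2J_l$. By Lemma 6, $J_l$ has exactly its law before the move when $X\sim\mathbb Q_+$, and exactly its law after the move when $X\sim\mathbb Q_-$.

Alice simulates the clients with $\chi_{li}=1$, and Bob simulates the others. The block of client $i$ is the vertical stack of
$$V_{\chi_{li}},\qquad\Big(35I-\sum_{l'\ne0,l}J_{l'}\Big)^{1/2},\qquad\chi_{l'i}J_{l'}^{1/2}\quad(l'\ne0,l).$$
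It has at most $(E+3)N\le m$ rows. Since
$$V_{\chi_{li}}^TV_{\chi_{lj}}=I-J_l+\chi_{li}\chi_{lj}J_l,$$
these blocks have the same Gram matrix as the $M_i$. After a public left rotation and rounding, the protocol thus receives exactly the required input law.

Both parties simulate the server with public coins, and they exchange their clients' replies in each round. This is a $(2R,C)$-protocol.

Its acceptance probability is $m^4$-Lipschitz in each $X_a$. Indeed, a change of Frobenius norm $\gamma$ in $X_a$ changes the unrounded input by at most $2\sqrt E\,m\gamma$ in entrywise $\ell_1$ norm. The two roundings can then be coupled to differ with probability at most $2\sqrt E\,m^3\gamma\le m^4\gamma$.

By Lemma 5, one move changes the acceptance probability by at most $10m^{-2}+e^{-N}$. At most $EN\le m$ moves connect the initial and final states. Their total effect is at most $10/m+me^{-N}$, which is less than $1/3-e^{-N}$. This is a contradiction. ∎

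### B.4 Proof for Corollary 1

*Proof.* Let $M$ be the rotated matrix in Appendix B.3, let $\widetilde M$ be its rounding, and let $Y$ be the polar factor of $M$. By the left rotation and (4), $\|Y\|_\infty\le\sqrt{g/m}$, except with probability $2m^2e^{-g/2}\le2/m$.

The clients can form $M'=\widetilde M\otimes\mathbf 1_g\mathbf 1_g^T$ locally, and it has rank at most $m$. The matrix $Y'=g^{-1}Y\otimes\mathbf 1_g\mathbf 1_g^T$ satisfies $\|Y'\|\le1$ and $\|Y'\|_\infty\le\lambda$. Hence every decomposition $M'=L+S$ obeys
$$\|L\|_*+\lambda\|S\|_1\ge\langle Y',M'\rangle\ge g\big(\|M\|_*-m^{-1/2}\big).$$
The choice $S=0$ has value at most $g(\|M\|_*+m^{-1/2})$.

An $\alpha$-approximation of the optimal value therefore distinguishes the two end states of Appendix B.3, up to an additional failure probability $2/m$. The same contradiction follows. ∎
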